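# WORST-CASE BEHAVIOR OF ε-RELAXATION AND AUCTION METHODS FOR QUADRATIC COST NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas, Polymenakos, and Tseng extended the ε-relaxation and auction/sequential shortest path (ASSP) methods to convex cost network flow, and raised the question of sharper complexity estimates for quadratic costs. We study both methods for strictly convex, uncapacitated quadratic costs, with parallel arcs allowed and with each ε-scaling phase restarted from exact complementary slackness. Let the network have $N$ nodes and $A$ arcs, and let $W$ be the sum over the arcs of the ratio of the largest quadratic coefficient to that of the arc. We show that an ASSP phase takes $O(\min\{N^2+W\ln^2N,\ N^2A\})$ steps. This is tight up to the logarithmic factor: there are fixed instances that attain it in every phase, however ties are broken. For ε-relaxation, the known bound of $O(N^3)$ operations per phase cannot be improved even for bounded degrees and bounded coefficient ratios. On a fixed instance and for every node selection rule, suitable choices of push arcs give $\Omega(N^3)$ flow pushes in every phase.

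## 1. INTRODUCTION

Let a connected directed graph with $N\ge2$ nodes and $A$ arcs be given, possibly with parallel arcs. Each arc $e$ has a flow $x_e$, a linear cost coefficient $a_e$, and a *conductance* $w_e>0$. Our subject is the problem

$$\text{minimize}\quad \sum_e f_e(x_e),\qquad f_e(x_e)=a_ex_e+\frac{x_e^2}{2w_e}, \tag{P}$$

$$\text{subject to}\quad \sum_{e\text{ leaving }i}x_e-\sum_{e\text{ entering }i}x_e=s_i,\qquad\forall\ i, \tag{1}$$

where the supplies $s_i$ add to zero. The *surplus* $g_i$ of node $i$ is the right side of Eq. (1) minus the left side. A flow vector is *feasible* if all surpluses vanish. A feasible flow is optimal if and only if there are node prices $p_i$ with $p_i-p_j=f_e'(x_e)$ for each arc $e=(i,j)$. When these equations hold to within $\epsilon$, the pair $(x,p)$ satisfies *ε-complementary slackness* (ε-CS).

We measure the spread of the quadratic coefficients by

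$$W=\frac{\sum_e w_e}{\min_e w_e}.$$

Thus $A\le W\le\kappa A$, where $\kappa$ is the ratio of the largest to the smallest conductance.

The ε-relaxation method originated with linear costs; see [BeE88] and the closely related method of [GoT90]. It was extended to separable convex costs by Bertsekas, Polymenakos, and Tseng [BPT97]. In [BPT98] the same authors placed it in a common framework with the ASSP method. Both methods are run in *phases* with geometrically decreasing $\epsilon$. A phase costs $O(N^3)$ operations for ε-relaxation with the sweep implementation, and the generic bound for either method is $O(N^2A)$. The authors of [BPT98] left open whether their estimate for ε-relaxation can be sharpened for quadratic costs. They also observed that the two methods performed similarly, and that widely differing quadratic coefficients had little effect on either.

We obtain the following results for the scaling scheme specified in Section 2.

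(a) The $O(N^3)$ estimate cannot be sharpened, even when $\kappa$ and the node degrees are bounded. It is attained in every phase on a fixed instance, for every node selection rule, with suitably chosen push arcs.

(b) The worst-case number of steps in an ASSP phase is $\min\{N^2+W,\ N^2A\}$, to within a factor $O(\ln^2N)$. Both the upper and the lower bound hold for all tie-breaking rules, and the lower bound holds in every phase on a fixed instance.

(c) For a single phase, there are networks without parallel arcs on which every method in the framework makes $\Omega(NA)$ arc flow changes, and ASSP takes $\Omega(N^2A)$ steps.

On sparse networks, then, the worst case of ASSP is nearly unaffected by ill-conditioning up to $\kappa\approx N$, and it deteriorates in proportion to $\kappa$ from there to $\kappa\approx N^2$. On the well-conditioned instance of (a), ASSP is faster than the stated runs of ε-relaxation by a factor of order $N$.

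The closest earlier lower bounds concern linear problems. Cheriyan and Maheshwari [ChM89] gave worst-case networks for preflow-push max-flow methods, and Konrad et al. [KNW26] gave one for an auction method for matching. It is also well known that a small surplus can circulate for a long time when the admissible graph contains a cycle [BeE88]. Our example for (a) uses a similar circulation, although its admissible graph is always acyclic. The additional difficulty here is that each phase must leave behind a hard starting point for the next. We know of no earlier lower bound of this kind for convex costs.

The upper bound in (b) is akin to the theorem of Bernstein, Holm, and Rotenberg [BHR19] that shortest augmenting paths in online bipartite matching have total length $O(n\ln^2n)$. As in their setting, the sources may be served in any order. Our arc lengths, however, depend on the flows, and our proof is different.

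These results concern the two methods, not the complexity of (P). That problem is a Laplacian system and can be solved to high accuracy in nearly linear time [SpT14]. For capacitated and more general convex costs, see [KaM97], [Veg16], [CKL22].

Section 2 describes the methods and gives a criterion under which a phase reproduces itself. Sections 3, 4, and 5 establish (a), (b), and (c), respectively.

## 2. THE ALGORITHMIC FRAMEWORK

We recall the methods of [BPT98] as they apply to (P). Fix $\beta,\theta\in(0,1)$ and put $K=1/\theta$. The constants in our asymptotic notation depend only on $\beta$ and $\theta$.

The *slack* of an arc $e=(i,j)$ out of $i$ is $p_i-p_j-f_e'(x_e)$. Its slack out of $j$ is the negative of this number. The *push list* of a node consists of the incident arcs whose slack $r$ out of that node exceeds $(1-\beta)\epsilon$. The *flow margin* of such an arc is $w_er$. Sending $\delta$ units along the arc reduces $r$ by $\delta/w_e$, and sending the whole margin *saturates* it.

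A *price rise* is applied only to a node with an empty push list. It increases the price by the least value of $\epsilon-r$ over the incident arcs. This amount lies between $\beta\epsilon$ and $2\epsilon$.

**Iteration of the ε-Relaxation Method**

**Step 1:** Choose a node $i$ with $g_i>0$. Stop if there is none.

**Step 2:** While $g_i>0$ and the push list of $i$ is nonempty, choose an arc of the list and push along it the smaller of $g_i$ and its margin.

**Step 3:** If $g_i$ is still positive, raise the price of $i$.

**Iteration of the ASSP Method**

**Step 1:** Start a path $P$ at a node with positive surplus. Stop if there is none.

**Step 2:** If the last node of $P$ has an empty push list, raise its price and, unless it is the first node, delete it from $P$. Otherwise extend $P$ by an arc of that list. Repeat until $P$ reaches a node with negative surplus.

**Step 3:** Augment along $P$ by the largest amount permitted by the margins, the surplus of the first node, and the deficit of the last node.

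By a *step* of ASSP we mean a price rise or an extension. By an *execution* of either method we mean any sequence of operations consistent with its description.

A phase takes the current prices, resets the flows so that all slacks are zero, and runs the method until it stops. This is the initialization given in [BPT98, Eq. (14)]. The next phase uses $\theta\epsilon$ in place of $\epsilon$. The starting prices of each phase therefore satisfy $K\epsilon$-CS with some feasible flow. For the first phase this is an assumption, which all our examples satisfy.

We use the following facts from [BPT98]: with this initialization both methods maintain ε-CS, each phase terminates, and the path $P$ is always simple.

We now give the device that turns one slow phase into infinitely many. Call an instance *symmetric* if:

1. all $a_e$ are zero;
2. two nodes, denoted $0$ and $M$, have supplies $F>0$ and $-F$, and all other supplies are zero;
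3. some conductance-preserving automorphism of the underlying undirected graph exchanges $0$ and $M$.

We start such an instance with $p=0$ and $\epsilon=1$. A price vector $\pi$ is *reflecting* if the arc flows $w_e(\pi_i-\pi_j)$ carry $(1+\theta)F$ units from $0$ to $M$ and are conserved at all other nodes.

The *$k$th copy* of an execution of the first phase is obtained by multiplying all flow and price changes by $\theta^{k-1}$ and, if $k$ is even, applying the automorphism.

**Proposition 1:** On a symmetric instance, suppose that each phase before the $k$th is the corresponding copy of a first-phase execution that ends at a reflecting price vector. Then the possible executions of phase $k$ are exactly the $k$th copies of the first-phase executions.

**Proof:** All slacks start at zero. Hence the possible executions of a phase depend only on the undirected graph, the conductances, $\epsilon$, and the initial surpluses. They are scaled proportionally when the last two are scaled by a common factor.

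If the first phase ends at a reflecting vector, the reset leaves surplus $F-(1+\theta)F=-\theta F$ at node $0$, surplus $\theta F$ at node $M$, and zero elsewhere. This is the initial situation, scaled by $\theta$ and with $0$ and $M$ exchanged. The change in the reset flows from one phase to the next is linear in the price changes, so the argument repeats by induction. **Q.E.D.**

In our examples the prices and flows remain bounded over all phases. By translating the flows and adding bounds that are never reached, we can therefore put the examples in the form $0\le x_e\le c_e$ used in the experiments of [BPT98].

## 3. THE ε-RELAXATION METHOD

In this section all but a tiny part of the supply is quickly delivered. The remainder then causes $\Omega(N^2)$ price rises, and it travels around a long cycle between consecutive ones.

Let $n\ge2$, and set

$$M=3n+2,\qquad F=\frac5\theta,\qquad \tau=\frac{\beta}{4(n+1)^2}.$$

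The nodes are $0,\dots,M$. They are joined by the *chain links* $(i-1,i)$ and by two *shortcuts*, $(n,2n+1)$ and $(n+1,2n+2)$. Each link is a group of three or four parallel arcs, directed toward the higher-numbered node, with the following names and conductances.

| Link | large | unit | spare | guide | total |
|---|---|---|---|---|---|
| $(n,n+1)$, $(n+1,2n+2)$ | $F-1$ | $1$ | $1-\tau$ | $1+2\tau$ | $F+2+\tau$ |
| $(n,2n+1)$, $(2n+1,2n+2)$ | none | $1$ | $1-\tau$ | $1$ | $3-\tau$ |
| all others | $F-1$ | $1$ | $1-\tau$ | $4+\tau$ | $F+5$ |

Take $a_e=0$, with supply $F$ at $0$ and $-F$ at $M$. The instance is symmetric under the map that exchanges $i$ and $M-i$ for $i\le n$ and fixes the *middle nodes* $n+1,\dots,2n+1$. Each node meets at most 12 arcs, and $\kappa\le10/\theta$. Sending $F$ along the large and unit arcs through the shortcut $(n+1,2n+2)$ gives a feasible flow that satisfies 1-CS with $p=0$.

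Define the *level* $\ell_i$ to be $i$ for $i\le n$, to be $n+1$ for a middle node, and to be $i-n$ for $i\ge2n+2$. Let $D=\ell_M=2n+2$ and

$$\pi_i=D-\ell_i.$$

Since $(1+\theta)F=F+5$, the last column of the table shows that $\pi$ is reflecting.

**Proposition 2:** On this instance, for every rule of selecting nodes in Step 1, the arcs in Step 2 can be chosen so that the ε-relaxation method performs at least $n^3-n$ flow pushes in every phase.

**Proof:** By Prop. 1, it suffices to construct, for an arbitrary selection rule, a first phase that makes this many pushes and ends at $\pi$.

Call $p_i-p_j$ the *drop* of the link $(i,j)$. We will maintain $0\le x_e\le w_e$ on all arcs, and the guides will carry no flow until the last price rise has been made. The definitions then give three rules.

(i) If the drop is 1 and $x_e<\beta w_e$, then $e$ may be used for a forward push, with margin $w_e-x_e$.

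(ii) If the drop is 0 and $x_e>(1-\beta)w_e$, then $e$ may be used for a backward push, with margin $x_e$.

(iii) If all links entering a node $i\ne M$ have drop 1 and all links leaving it have drop 0, then its push list is empty and its price rise is exactly 1. Indeed, all slacks out of $i$ are nonpositive, and that of a leaving guide is zero.

The phase consists of passes $k=1,\dots,D$. Pass $k$ raises each node of level at most $D-k$ once, in increasing order of node number. At its start,

$$p_i=\min\{k-1,\ D-\ell_i\}.$$

The level increases by 0 or 1 along each link. Thus, when the turn of $i$ comes, its predecessors have price $k$, while $i$ and its successors have price $k-1$. Rule (iii) applies, and the formula for the prices is preserved. It remains to bring the surplus to each node in its turn.

*Pass 1.* Move the surplus $F$ along the chain from $0$ to $2n+1$, raising each node and saturating the large and unit arcs. Return it to $n+1$ on the same arcs. Move it through the shortcut to $2n+2$ and on to $M-1$, again using large and unit arcs and raising each new node. Push $F-1$ into $M$ on the large arc. Return the remaining unit to node $0$ on unit arcs, through the same shortcut. Now only large arcs carry flow.

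*Pass 2.* Move this unit along the unit arcs of the chain from $0$ to $M-2$, raising each node. Push $1-\tau$ to $M-1$ on the spare arc, and return the remaining $\tau$ to node $0$ on the unit arcs of the chain.

Node $M-1$ already has its final price. Whenever it is next selected, let it push its surplus into $M$ on the empty unit arc. The timing of this push affects nothing else. Apart from $M-1$, at most one node has positive surplus between iterations, so the selection rule has no further influence.

*Passes $3,\dots,D$.* Move the surplus $\tau$ forward on the spare arcs of the chain, with one exception. After raising a middle node $j\le2n$, take the surplus to $j+1$ by the route

$$j\to j-1\to\cdots\to n\to 2n+1\to 2n\to\cdots\to j+1. \tag{2}$$

The move from $n$ to $2n+1$ uses the spare arc of that shortcut, whose drop is 1. All other moves in (2) go backward on unit arcs of links with drop 0.

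After the last price rise of a pass $k<D$, return the surplus to node $0$ on the unit arcs of the chain. Pass $D$ raises only node $0$, after which $p=\pi$. The surplus then goes to $M$ on guides, through the shortcut $(n+1,2n+2)$.

To justify these moves, note that the surplus $\tau$ uses any given arc at most $n+1$ times in a pass. It therefore changes the flow of that arc by at most $(n+1)D\tau=\beta/2$ in total. The unit arcs that it uses start with flow 1 and retain at least $1-\beta/2$. The spare arcs that it uses start empty and receive at most $\beta/2<\beta(1-\tau)$. Hence rules (i) and (ii) always apply, and each of these pushes moves the whole surplus $\tau$.

The route (2) has $n+1$ pushes. It is followed $n$ times in each of the passes $3,\dots,n+1$, which gives $(n-1)n(n+1)$ pushes. **Q.E.D.**

Here $N=3n+3$, and the sweep implementation is one particular node selection rule. Thus the bound $O(N^3\ln(\epsilon^0/\bar\epsilon))$ for reducing $\epsilon$ from $\epsilon^0$ to $\bar\epsilon$ is attained on an instance that does not depend on $\bar\epsilon$.

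## 4. THE AUCTION/SEQUENTIAL SHORTEST PATH METHOD

For ASSP we can dispense with unfavorable choices. We construct a network on which all executions of a phase are slow and end at the same prices.

Let $n\ge\max\{2,1/\theta\}$ and $m\ge1$ be integers, and set

$$M=3n+1,\qquad u=n,\qquad v=2n+1,\qquad w=\frac{mn}{\beta},\qquad F=\frac{w+mn}{1+\theta}.$$

Take a chain of arcs $(i-1,i)$ on the nodes $0,\dots,M$. The $n$ *left* arcs, from $0$ to $u$, and the $n$ *right* arcs, from $v$ to $M$, have conductance $w$. The $n+1$ *middle* arcs have conductance $w-m$. Add $m$ parallel *chords* $(u,v)$ of conductance 1.

With $a_e=0$ and supplies $F$ and $-F$ at the ends, the instance is symmetric. The flow $x_e=Fw_e/w$ is feasible. It satisfies $K$-CS with $p=0$, because $F/w=(1+\beta)/(1+\theta)\le K$. We also have

$$0<F-mn=\frac{w-\theta mn}{1+\theta}\le w-m,\qquad W\le\frac{4mn^2}{\beta}. \tag{3}$$

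**Proposition 3:** On this instance, every phase of every run of the ASSP method takes at least $mn(2n+1)$ steps.

**Proof:** Consider any execution of the first phase. Define the *gap* of an arc to be 1 minus its slack out of its left end. Gaps lie in $[0,2]$. An arc belongs to the push list of its left end when its gap is below $\beta$, and to that of its right end when its gap exceeds $2-\beta$. A price rise decreases the gaps of the leaving arcs and increases those of the entering arcs, by the largest common amount that keeps them in $[0,2]$.

The path $P$ always starts at $0$. Since it is simple, each augmenting path consists of the left arcs, then one chord or all the middle arcs, and then the right arcs. We will use the following observation.

($*$) Suppose that $u$ is raised by $\rho$ when the left gaps are each below $\beta$ and add to at most $2-\rho$. Then nodes $u-1,\dots,0$ are raised in turn, and all left gaps become zero.

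Indeed, $\rho\ge\beta$, so each node to which $P$ contracts has an empty push list. The left gaps add to at most 2, so its price rise transfers the whole gap of its leaving arc to its entering arc. At node $0$ the gap disappears.

For $0\le k\le n$, let $S_k$ denote the following situation:

- each chord carries $k$ units, and the left arcs and the chords have gap 0;
- the right arcs have gap $km/w$;
- the middle arcs carry no flow and have integer gaps.

Before the first augmentation, all flows are zero and all prices are integers. Hence all gaps on the first augmenting path are zero. That path cannot use the middle arcs, since the chords force $p_u-p_v\le1$. Thus $S_0$ holds when it is found.

Suppose that $S_k$ holds with $k<n$. Then $p_u-p_v=k+1$, so the middle gaps add to $n-k\ge1$. Price rises strictly between $u$ and $v$ preserve this sum and the integrality of the middle gaps. Therefore $P$ cannot cross the middle while $p_u$ and $p_v$ stay fixed.

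As long as some chord has gap 0, all left and right gaps are below $(k+1)m/w\le\beta$. So only nodes strictly between $u$ and $v$ can be raised. Each augmentation uses a chord of gap 0. Fewer than $mn$ units have been sent before it, so by Eq. (3) and $w>mn$, it carries exactly one unit and saturates the chord.

After $m$ such augmentations, the chords have gap 1 and the left arcs have gap $\beta/n$. Now $P$ cannot reach $v$, and the nodes to the left of $u$ have nonempty push lists. Apart from nodes strictly between $u$ and $v$, the next node to be raised is therefore $u$. At that time the first middle arc has gap at least 1, so the rise is exactly 1. By ($*$), we arrive at $S_{k+1}$ with $P=(0)$.

We thus reach $S_n$ after $mn$ augmentations. Each of them required at least $2n+1$ extensions. It remains to determine the final prices.

In $S_n$ the middle gaps add to zero. So the right arcs have gap $\beta$, and all other arcs have gap 0. The path extends to the left end of the first arc of gap $\beta$. It then contracts, and this gap is passed leftward until $v$ has been raised by $\beta$. The chords and the last middle arc now have gap $\beta$.

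If $P$ entered $v$ through the middle, it now ends at $v-1$. If it entered by a chord, it contracts to $u$ and is forced to extend through the middle to $v-1$. In either case, nodes $v-1,\dots,u$ are raised by $\beta$ in turn, and ($*$) applies. The net effect is that one right gap has become zero. After $n$ such rounds, all gaps are zero.

At this point the price difference is $1+\beta$ on each left and right arc, 1 on each middle arc, and $n+1$ on each chord. These prices are reflecting, since

$$w(1+\beta)=(w-m)+m(n+1)=(1+\theta)F.$$

No price changes again. The chords can take at most $m$ more units, which keeps the left and right gaps below $\beta$ and their margins at least $w-m$. By Eq. (3), an augmentation through the middle carries all remaining surplus. Hence every execution ends at the same reflecting vector, and Prop. 1 completes the proof. **Q.E.D.**

For $m=1$ the network is a path with a single chord, and every phase already takes $\Omega(N^3)$ steps. Varying $m$ gives the general lower bound.

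**Proposition 4:** Let $\bar N$ be a sufficiently large integer, and let $\bar A,\bar W\ge\bar N$. There is an instance of (P), possibly with parallel arcs, with $N\le\bar N$, $A\le\bar A$, and $W\le\bar W$, on which every phase of every ASSP run from $p=0$, $\epsilon=1$ takes

$$\Omega\big(\min\{\bar N^2+\bar W,\ \bar N^2\bar A\}\big)$$

steps.

**Proof:** Put $n=\lfloor\bar N/8\rfloor$ and $m=\min\{\lfloor\bar A/2\rfloor,\lfloor\beta\bar W/(4n^2)\rfloor\}$. If $m\ge1$, apply Prop. 3 and Eq. (3).

Otherwise $\bar W=O(\bar N^2)$. Take a chain of $M=\bar N-1$ arcs of conductance 1, with $F=1/(1+\theta)$. Prices remain integer, and the first augmentation ends the phase with $p_i=M-i$. This vector is reflecting. Each price rise is at most 2, so there are at least $M(M+1)/4$ of them. Apply Prop. 1. **Q.E.D.**

### Complexity Analysis

We now prove a nearly matching upper bound for an arbitrary instance of (P). Fix an execution of one phase. By changing units, we may assume that $\epsilon=1$ and $\min_ew_e=1$, so that $W=\sum_ew_e$.

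Let $d_i$ be the increase of $p_i$ since the start of the phase, and let $y_e$ be the change of $x_e$. When an arc is regarded as going from $i$ to $j$, we measure its flow in that direction. Its slack is then

$$r_e=d_i-d_j-y_e/w_e. \tag{4}$$

A node with negative surplus is never raised. A nonnegative surplus stays nonnegative, and changes only when an augmentation starts at that node.

Put $R=K+1$ and $H=RN$. For a node set $X$, let $\partial X$ be the set of arcs with exactly one end in $X$, each regarded as going from $i\in X$ to $j\notin X$. Some feasible flow $x^0$ differs from the initial flow by at most $Kw_e$ on each arc. Hence Eq. (4) and $|r_e|\le1$ give, at all times,

$$\sum_{i\in X}g_i=\sum_{e\in\partial X}(x_e^0-x_e)\le\sum_{e=(i,j)\in\partial X}w_e\big(R-(d_i-d_j)\big). \tag{5}$$

This has two immediate consequences. First, the positive surpluses at the start add to at most $RW$. Second,

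$$d_i\le R(N-1)<H,\qquad\forall\ i. \tag{6}$$

To see this, take $X=\{i\mid d_i>z\}$ with $0\le z<\max_i d_i$. Until the phase ends, some node has negative surplus and hence $d_i=0$, so $\partial X$ is nonempty. The left side of Eq. (5) is nonnegative, so some arc of $\partial X$ has $d_i-d_j\le R$. Thus consecutive distinct values among the $d_i$ differ by at most $R$.

Let the $k$th augmentation send $\delta_k$ units along the path $P_k$. Let $\lambda_k$ be the value of $d_i$ at the first node of $P_k$ at that time. The main task is to bound $\sum_k\delta_k\lambda_k$.

Counting across level sets, as in [EvT75], controls the surplus at high prices at any one time. This is not enough when the sources are served in arbitrary order. We instead construct one vector that bounds the prices throughout the phase. The argument adapts the familiar ideas of comparison with a barrier function and exponential growth of level sets.

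**Proposition 5:** We have

$$\sum_k\delta_k\lambda_k\le48R^2W\ln^2(2H)+8RW.$$

**Proof:** Let $T_i(z)$ be the total amount of the augmentations that start at $i$ and have $\lambda_k>z$. This function is nonincreasing and right continuous. Put $\Gamma_i(z)=\int_0^zT_i(t)\,dt$, so that

$$\sum_k\delta_k\lambda_k=\sum_i\Gamma_i(\infty).$$

If $0<d_i\le z$ at some time, then $g_i\ge0$ and all augmentations counted in $T_i(z)$ are still to come. Consequently,

$$g_i\ge T_i(z)\qquad\text{whenever }0<d_i\le z. \tag{7}$$

Let $\mu_i$ be $W/N$ plus the total conductance of the arcs incident to $i$. Then $\sum_i\mu_i=3W$. Set $\Lambda=R^2\ln(2H)$, and let $h$ be a global minimizer over $[2,H]^N$ of the continuous function

$$J(h)=\frac12\sum_{e=(i,j)}w_e(h_i-h_j)^2-\Lambda\sum_i\mu_i\ln h_i+\frac1{16}\sum_i\Gamma_i(4h_i).$$

If $h_i<H$, the right derivative of $J$ with respect to $h_i$ is nonnegative. That is,

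$$\frac{\Lambda\mu_i}{h_i}\le\sum_{e}w_e(h_i-h_j)+\frac14T_i(4h_i), \tag{8}$$

where the sum is over the arcs incident to $i$, and $j$ denotes the other end of $e$.

We claim that $d\le3h$ throughout the phase. If not, consider the first time that $d_q>3h_q$ for some node $q$. A price rise is at most $2\le h_q$, so $d\le4h$ at this time.

For $\alpha\ge1$, define $X_\alpha=\{i\mid d_i>\alpha h_i\}$. If $i\in X_\alpha$, then $\alpha<4$, and $h_i<H$ by Eq. (6). Multiplying Eq. (8) by $\alpha$ and using Eq. (7), we obtain

$$\frac{\Lambda\mu_i}{h_i}\le\alpha\sum_ew_e(h_i-h_j)+g_i.$$

Add these inequalities over $X_\alpha$. The arcs inside $X_\alpha$ cancel, and Eq. (5) yields

$$\begin{aligned}
\Lambda\sum_{i\in X_\alpha}\frac{\mu_i}{h_i}
&\le\sum_{e=(i,j)\in\partial X_\alpha}w_e\big(R-(d_i-\alpha h_i)+(d_j-\alpha h_j)\big)\\
&\le\sum_{i\in X_\alpha}\mu_i\big(R-(d_i-\alpha h_i)\big)^+,
\end{aligned}\tag{9}$$

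where $z^+=\max\{z,0\}$. The last inequality uses $d_j-\alpha h_j\le0$ for $j\notin X_\alpha$.

Consider the piecewise linear function

$$\Phi(\alpha)=\sum_i\frac{\mu_i}{h_i}\left(\frac{d_i}{h_i}-\alpha\right)^+.$$

Integrate Eq. (9) from $\alpha$ to $\infty$, and use $\int_0^\infty(R-z)^+dz=R^2/2$. Except at the breakpoints of $\Phi$, we get

$$\Lambda\Phi(\alpha)\le\frac{R^2}2\sum_{i\in X_\alpha}\frac{\mu_i}{h_i}=-\frac{R^2}2\Phi'(\alpha).$$

Since $d\le4h$ and $h_i\ge2$, we have $\Phi(1)\le9W/2$. It follows that

$$\Phi(2)\le\exp(-2\Lambda/R^2)\,\Phi(1)\le\frac{9W}{8H^2}.$$

But node $q$ alone contributes more than $\mu_q/h_q\ge W/(NH)=RW/H^2$ to $\Phi(2)$, and $R>2$. This contradiction proves the claim.

By the claim, $\Gamma_i(4h_i)=\Gamma_i(\infty)$ for all $i$. The inequality $J(h)\le J(2,\dots,2)$ now gives

$$\frac1{16}\sum_k\delta_k\lambda_k\le3W\Lambda\ln\frac H2+\frac1{16}\sum_i\Gamma_i(8).$$

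Finally, $\sum_i\Gamma_i(8)\le8\sum_k\delta_k\le8RW$. **Q.E.D.**

**Proposition 6:** For every instance of (P) and all choices of sources and arcs, an ASSP phase takes

$$O\big(\min\{N^2+W\ln^2N,\ N^2A\}\big)$$

steps. It can be implemented with $O(1)$ operations per step and $O(NA)$ additional operations.

**Proof:** By Eq. (6), each node has $O(N)$ price rises. Every extension is either undone at a price rise or belongs to an augmenting path. An augmentation that saturates no arc sets some surplus permanently to zero, so there are at most $N$ of these. Thus, up to $O(N^2)$, the number of steps is the total length of the saturating augmentations.

A saturated arc stays out of both push lists until one of its ends is raised. There are therefore $O(NA)$ saturating augmentations, of total length $O(N^2A)$.

For the other bound, let $E=\sum_ey_e^2/(2w_e)$, and let $\Delta E_k$ be its change in the $k$th augmentation. Direct the arcs of $P_k$ along the path. The last node has $d_i=0$, so Eq. (4) gives $\lambda_k=\sum_{e\in P_k}(r_e+y_e/w_e)$ just before the augmentation. Since $\delta_k\le w_er_e$ and $r_e>1-\beta$, we have

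$$\delta_k\lambda_k-\Delta E_k=\delta_k\sum_{e\in P_k}\left(r_e-\frac{\delta_k}{2w_e}\right)\ge\frac{1-\beta}2\,\delta_k|P_k|,$$

where $|P_k|$ is the number of arcs of $P_k$. The quantity $E$ starts at zero and is nonnegative, so

$$\sum_k\delta_k|P_k|\le\frac2{1-\beta}\sum_k\delta_k\lambda_k.$$

A saturating augmentation has $\delta_k>1-\beta$, because all conductances are at least 1. By Prop. 5, these augmentations have total length $O(W\ln^2N)$.

Finally, an arc enters the push list of a node only when that node is raised. All price rises can therefore be computed, and all lists maintained, by scanning the incident arcs at each rise. This takes $O(NA)$ operations. The remaining work is constant per extension. **Q.E.D.**

In particular, an ASSP phase takes $O(NA)$ operations whenever $\kappa=O(N/\ln^2N)$. On the instance of Section 3 it takes $O(N^2)$.

## 5. NETWORKS WITHOUT PARALLEL ARCS

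Parallel arcs were used above to control the final prices of a phase exactly. For a single phase, a simpler argument needs no parallel arcs and applies to the whole framework.

**Proposition 7:** For all integers $1\le k\le n$, there is an instance of (P) without parallel arcs, with $N=\Theta(n)$ and $A=\Theta(kn)$, such that $p=0$ satisfies $K$-CS with a feasible flow and the following hold for the phase started at $p=0$, $\epsilon=1$.

(a) Any method that maintains ε-CS, and changes flows only while the prices are held fixed, makes $\Omega(NA)$ changes of individual arc flows before reaching feasibility.

(b) Every execution of ASSP takes $\Omega(N^2A)$ steps.

**Proof:** Let $m=kn$, $\sigma=(K-1)/2$, $w=mn/\sigma$, and $L=\lceil5Kn/\sigma\rceil$. Join a source $o$ to a sink $t$ by two routes. The first is a path of $L$ arcs. The second consists of:

- arcs from $o$ to each node of a set $U$ of size $n$;
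- a $k$-regular bipartite graph from $U$ to a set $V$ of size $n$;
- arcs from each node of $V$ to a node $z$;
- a path of $n$ arcs from $z$ to $t$.

The $m$ arcs from $U$ to $V$ have conductance 1, and all others have conductance $w$. Take $a_e=0$ and supplies $Kw$ and $-Kw$ at $o$ and $t$. Sending the whole supply along the first route verifies $K$-CS.

Let $(x,p)$ be feasible and satisfy 1-CS, and let $Y$ be the net flow on the second route. Suppose that $Y<mn=\sigma w$. Then the first route carries more than $(1+\sigma)w$, so $p_o-p_t>\sigma L\ge5Kn$. On the other hand, averaging the 1-CS inequalities over each layer of the second route gives

$$p_o-p_t\le2\left(1+\frac Y{nw}\right)+\left(1+\frac Ym\right)+n\left(1+\frac Yw\right)<2K+(1+n)+Kn\le5Kn.$$

This is a contradiction, so $Y\ge mn$.

At fixed prices, 1-CS allows the flow on an arc of conductance 1 to change by at most 2. Hence at least $mn/2$ changes are needed, which proves (a). An ASSP augmentation through the second route carries at most one unit and has more than $n$ arcs. Hence there are at least $mn^2$ extensions, which proves (b). **Q.E.D.**

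For $k=n$, part (a) shows that no rule for choosing nodes and arcs can improve on the $O(N^3)$ bound for a phase on dense quadratic problems, as long as arc flows are updated individually.

Several questions remain. We have not closed the factor $\ln^2N$ between Props. 4 and 6. The proof of Prop. 6 does not cover active capacity constraints or linear arcs. Proposition 2 does not exclude that some rule for choosing push arcs does better on sparse networks. Finally, we make no claim for scaling schemes that retain some of the arc flows between phases.
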